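\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}

\title{Convergence of the $\tau$-divergence robust Kalman filters:\\ worst-case tolerance ranges and a transition at $\tau=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the range of tolerances for which the $\tau$-divergence robust Kalman filter converges depends on $\tau\in[0,1]$. For reachable models whose nominal Riccati mapping has contraction coefficient at most $\xi<1$, we give the worst-case threshold in closed form. The formula is exact for $\tau\le1/2$ in every dimension $n\ge2$. For $\tau>1/2$ it is exact when $n=2$, and in every dimension $n\ge 2$ when $\xi$ is below a constant depending only on $\tau$. For arbitrary reachable and detectable models we give a range in terms of the memory of the nominal Kalman filter, which is worst-case optimal up to an absolute factor. In both cases the dependence on $\tau$ changes at $\tau=1/2$. Finally, we show that the range stated by Zorzi (2017) fails for every $\tau$, and that it becomes valid when the risk sensitivity level defining it is replaced by $\phi_N/2$. The factor $1/2$ cannot be increased.
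\end{abstract}

\section{Introduction}
The robust Kalman filter of Levy and Nikoukhah \cite{LN} guards, at each step, against the worst model in a relative entropy ball of radius $c$, called the tolerance. Zorzi \cite{Z1} embedded it, as the case $\tau=0$, in a family built on the $\tau$-divergence, $\tau\in[0,1]$. Each filter alternates the usual Riccati mapping with a nonlinear inflation of the error covariance. The question is for which $c$ this iteration has a unique, globally attracting steady state.

The existing answers descend from the contraction analysis of Bougerol \cite{Bo}, refined by Lee and Lim \cite{LL} and applied to risk sensitive filters by Levy and Zorzi \cite{LZ}. Zorzi and Levy \cite{ZL} stated a range of tolerances for $\tau=0$, and Yi and Zorzi \cite{YZ} treated singular covariances, again for $\tau=0$. For $\tau>0$ the only result we know is \cite[Theorem 4.1]{Z2}. It asserts convergence for reachable and observable models when $c\le c_{MAX}$, and leaves open how far $c_{MAX}$ is from the true threshold. Its proof contracts the iteration along a frozen sequence of inflations, although that sequence depends on the orbit.

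Here we differentiate the whole iteration. The inflation amplifies perturbations in two ways: it splits two equal eigenvalues of the covariance, and it magnifies a rotation of the dominant eigenvector. The first effect decides the threshold for $\tau\le1/2$, and in particular for relative entropy. The second takes over at large tolerances when $\tau>1/2$. We obtain three results.

First, consider reachable models of dimension $n\geq2$ whose nominal Riccati mapping has contraction coefficient at most $\xi<1$. Theorem \ref{th:exact} identifies the worst-case threshold as
\[
c^*(\tau,\xi)=\min\Big\{2g\Big(\big(\tau+\tfrac{1-\tau}{\xi}\big)^{\frac1{1-\tau}}\Big),\ g(\xi^{-2})\Big\},
\]
where $g$ is the scalar $\tau$-divergence, provided that $\tau\le1/2$, or $n=2$, or $\xi\le\xi_0(\tau)$. In the remaining case we prove that $c^*$ is an upper bound, but not that it is attained.

Second, Theorem \ref{th:memory} covers every $\tau$ and every reachable and detectable model. Its range depends on the model only through the memory $M$ of the nominal Kalman filter, and among such ranges it is optimal up to an absolute factor. For large $M$ it has order $M^{-2}$. For small $M$ it has order $M^{-1/(2-\tau)}$ if $\tau\le1/2$ and $M^{-2/3}$ if $\tau\geq1/2$, with an extra logarithm at $\tau=1$.

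These ranges can exceed $c_{MAX}$ by an arbitrarily large factor. They do not always contain it, and no valid range can. Our third result, Theorem \ref{th:half}, gives for each $\tau$ a counterexample to \cite[Theorem 4.1]{Z2} and the sharp constant that repairs it.

Section \ref{s:pre} collects the tools. Section \ref{s:lip} bounds the derivative of the inflation, and Section \ref{s:range} derives the two ranges. Section \ref{s:max} deals with $c_{MAX}$, Section \ref{s:ex} gives examples, and Section \ref{s:end} concludes.

\emph{Notation.} $\Qc^n$ is the space of real symmetric $n\times n$ matrices and $\Qc^n_+$ the cone of positive definite ones. The spectral (or Euclidean), Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The entrywise product is $\circ$. A first variation is marked by $\delta$, and $f^{[1]}$ is the first divided difference of $f$. Quotients are extended by continuity, and $a_+=\max\{a,0\}$.

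\section{Invariant norms and contraction mappings}\label{s:pre}
For $P\in\Qc^n_+$ put $\|\delta P\|_P=\|P^{-1/2}\delta P\,P^{-1/2}\|$. The associated length metric is Thompson's metric $d_T(P,P')=\|\log (P^{-1/2}P'P^{-1/2})\|$, which is complete \cite{Nu}. The weighted geometric means of $P$ and $P'$ form a shortest path. They are monotone in $P$ and $P'$, so this path stays in every order interval containing its endpoints. The Lipschitz constant of a mapping $f$ for $d_T$ is its contraction coefficient $\xi(f)$. As in \cite{GQ}, we work with first variations.

\begin{lemma}\label{l:conv}
Let $f:\Qc^n_+\to\Qc^n_+$ be $C^1$ and $\rho<1$. Suppose that the orbits $P_{k+1}=f(P_k)$ satisfy $\|\delta P_k\|_{P_k}\le a\rho^k\|\delta P_0\|_{P_0}$, with $a$ bounded for $P_0$ in compact sets. Then all orbits converge exponentially to one fixed point.
\end{lemma}
\begin{proof}
Integration along a segment gives $d_T(f^k(P),f^k(P'))=O(\rho^k)$ for all $P,P'$. The choice $P'=f(P)$ shows that each orbit is a Cauchy sequence.
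\end{proof}

Call a norm on $\Qc^n$ \emph{invariant} if $\nm{KXK^T}\le\|K\|^2\nm X$ for all square $K$. Such norms were used for Riccati mappings in \cite{LL}. Examples are the three norms above and, for $\omega>0$, the $K$-functional of interpolation theory
\begin{equation}\label{mixed}
\nm X_\omega=\min\{\|Y\|_F+\omega\|Z\|:\ X=Y+Z,\ Y,Z\in\Qc^n\}.
\end{equation}

The \emph{multiplier norm} of a matrix $k$ is the norm of $X\mapsto k\circ X$ on all square matrices with the spectral norm. It is submultiplicative under $\circ$. It is at most $\max|a_i|\max|b_j|$ if $k_{ij}=a_ib_j$, and it equals $\max k_{ii}$ if $k$ is positive semidefinite. For $0\le a\le b$, $b>0$, the function $\sinh(at)/\sinh(bt)$ is positive definite. These facts, and the method of proving norm inequalities with them, can be found in \cite[Chapters 1 and 5]{B2}.

\section{Lipschitz properties of the robust Kalman filters}\label{s:lip}
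The nominal model is
\[
x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k,\qquad x_k\in\mathbb R^n,
\]
with $v_k$ normalized white Gaussian noise. Throughout, $DD^T>0$, $BD^T=0$ and $(A,B)$ is reachable. Correlated noises are reduced to this case as in \cite{Z2}; the hypotheses then refer to the reduced model. Put $Q=BB^T$, $S=C^T(DD^T)^{-1}C$ and
\[
r(V)=A(V^{-1}+S)^{-1}A^T+Q,\qquad F_V=A(I+VS)^{-1}.
\]
Thus $F_V=A-GC$, where $G$ is the Kalman gain for $V$. The mapping $r$ sends $\Qc^n_+$ into itself, is monotone and concave, and satisfies $r(tV)\ge t\,r(V)$ for $0<t\le1$. We use the standard relations
\begin{gather}
\delta r=F_V\,\delta V\,F_V^T,\qquad F_VVF_V^T\le r(V),\qquad r(V')\le r(V)+F_V(V'-V)F_V^T,\label{tangent}\\
z^Tr(V)^{-1}z=\min\{x^T(V^{-1}+S)x+\|v\|^2:\ Ax+Bv=z\}.\label{ls}
\end{gather}
The minimum is attained at $x=VF_V^Tr(V)^{-1}z$. If $(A,C)$ is detectable, all orbits of $r$ converge to a matrix $\bar P>0$, and $\bar F=F_{\bar P}$ is stable \cite{AM}.

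Let $\sigma=1-\tau$. For $h\ge1$ define
\[
\chi(h)=\frac{1-h^{-\sigma}}{\sigma},\qquad e(h)=\frac{h^\sigma-1}{\sigma},\qquad g(h)=\int_1^h\chi(t)\,dt ,
\]
with $\chi=e=\log$ when $\tau=1$. For $\tau=0,\frac12,1$ the function $g$ is $h-1-\log h$, $2(\sqrt h-1)^2$ and $h\log h-h+1$.

Let $P>0$ have eigenvalues $p_i$. Given $\theta>0$, define $h_i$ by $\chi(h_i)=\theta p_i$ and set $\gamma_\tau(P,\theta)=\sum_ig(h_i)$, with the value $+\infty$ if $\sigma\theta\|P\|\ge1$. Given $c>0$, let $\theta(P)$ be the solution of $\gamma_\tau(P,\theta)=c$. The least favorable covariance $V(P)$ has the eigenvectors of $P$ and the eigenvalues $p_ih_i$, computed at $\theta(P)$. In this notation the covariance iteration of \cite{Z1,Z2} is
\[
P_{k+1}=r(V_k),\qquad V_{k+1}=V(P_{k+1}),
\]
so that $P_{k+1}=r_{\tau,c}(P_k):=r(V(P_k))$.

We say that the filter \emph{converges} if $P_k$ tends to the same $P>0$ for all $V_0>0$. Equivalently, all orbits of $r_{\tau,c}$ tend to $P$. In that case $V_k$ and the gains converge to limits $V$ and $G$, and $A-GC$ is stable because $F_VVF_V^T\le P<V$. Hence convergence implies all the conclusions of \cite[Theorem 4.1]{Z2}.

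Write
\[
\kappa=\kappa(c)=g^{-1}(c),\qquad \kappa_2=\kappa(c/2),\qquad \alpha=\max\{1-\tau,\tfrac12\}.
\]
Then $1<h_i\le\kappa$, so $P<V(P)\le\kappa P$.

\begin{lemma}\label{l:der}
Work in an orthonormal eigenbasis of $P$, and put $X=P^{-1/2}\delta P\,P^{-1/2}$, $\chi_i=\chi(h_i)$, $e_i=e(h_i)$ and $E=\diag(e_i)$. Then $V^{-1/2}\delta V\,V^{-1/2}=T_P(X)$, where
\[
T_P(X)=m\circ X-\mu E,\qquad m_{ij}=\frac{\chi_ih_i-\chi_jh_j}{(\chi_i-\chi_j)\sqrt{h_ih_j}},\qquad \mu=\sum_iw_iX_{ii},\qquad w_i=\frac{e_i^2h_i^\tau}{\sum_je_j^2h_j^\tau}.
\]
In particular $m_{ii}=1+e_i$.
\end{lemma}
\begin{proof}
The function $\theta(P)$ is smooth by the implicit function theorem. At fixed $\theta$, the Daleckii--Krein formula \cite[Section V.3]{B1} gives the term $m\circ X$. Since $d\log h/d\log\chi=e$, a variation of $\theta$ adds $(\delta\log\theta)E$. Differentiating the constraint gives $\sum_i\chi_ih_ie_i(X_{ii}+\delta\log\theta)=0$. As $\chi he=e^2h^\tau$, we get $\delta\log\theta=-\mu$.
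\end{proof}

In these normalized coordinates the derivative of $r_{\tau,c}$ is
\begin{equation}\label{K}
X\mapsto K\,T_P(X)K^T,\qquad K=r(V)^{-1/2}F_VV^{1/2}.
\end{equation}
The two effects mentioned in the introduction appear in the following limits as $\epsilon\to0$.
\begin{itemize}
\item[(S)] For $P=\diag(1,1,\epsilon,\dots,\epsilon)$ we have $h\to(\kappa_2,\kappa_2,1,\dots,1)$. On diagonal matrices the limit of $T_P$ has the simple eigenvalue $1+e(\kappa_2)$, with eigenvector $\diag(1,-1,0,\dots,0)$. Its other eigenvalues there are $1$.
\item[(R)] For $P=\diag(1,\epsilon,\dots,\epsilon)$ we have $h\to(\kappa,1,\dots,1)$. The limit of $T_P$ multiplies the off-diagonal entries of the first row and column by $\sqrt\kappa$ and fixes all other entries.
\end{itemize}
This suggests the constant
\[
\Lambda(c)=\max\{1+e(\kappa_2),\ \sqrt\kappa\}.
\]
To estimate $m$, write $h_i=\exp(s+d)$ and $h_j=\exp(s-d)$. For $\tau<1$, substitution and the addition formula for $\sinh(\sigma d+\tau d)$ give
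\begin{equation}\label{m}
m_{ij}=\frac{\exp(\sigma s)\sinh d-\sinh\tau d}{\sinh\sigma d}
=\exp(\sigma s)\cosh\tau d+\Big(\frac{h_i^\sigma+h_j^\sigma}2-1\Big)\frac{\sinh\tau d}{\sinh\sigma d}.
\end{equation}
In particular $m_{ij}\ge1$. In the next two lemmas, the case $\tau=1$ follows by letting $\tau\uparrow1$ with the $h_i$ fixed.

\begin{lemma}\label{l:spec}
For all $\tau$, $n$ and $P$, we have $\|\delta V-\delta P\|_V\le7\kappa^\alpha(1-\kappa^{-1})\|\delta P\|_P$.
\end{lemma}
\begin{proof}
Put $b=\kappa^\alpha(1-\kappa^{-1})\ge\kappa^\alpha-1$. We have $|\mu|\le\|X\|$ and $\|E\|\le(\kappa^\alpha-1)/\alpha\le2b$. It remains to bound the multiplier norm of $m_{ij}-(h_ih_j)^{-1/2}$ by $5b$.

The first term on the right of \eqref{m} is the symmetrization of $h_i^{1/2}h_j^{1/2-\tau}$, and
\[
h_i^{1/2}h_j^{1/2-\tau}-(h_ih_j)^{-1/2}=h_i^{1/2}(1-h_i^{-1})\,h_j^{1/2-\tau}+h_i^{-1/2}\,h_j^{1/2-\tau}(1-h_j^{-\sigma}).
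\]
Each summand has multiplier norm at most $b$. For the second term put $J=\lfloor1/(2\sigma)\rfloor$. Then $|\tau-2J\sigma|\le\sigma$, and by telescoping
\[
\frac{\sinh\tau d}{\sinh\sigma d}=\frac{\sinh(\tau-2J\sigma)d}{\sinh\sigma d}+2\sum_{l=1}^J\cosh(1-2l\sigma)d .
\]
Since $d=\frac12(\log h_i-\log h_j)$, the quotient on the right has multiplier norm at most $1$, and the $l$-th hyperbolic cosine at most $\kappa^{1/2-l\sigma}$. So the second term of \eqref{m} has multiplier norm at most
\[
(\kappa^\sigma-1)\Big(1+2\sum_{l=1}^J\kappa^{1/2-l\sigma}\Big)=\kappa^\sigma-1+2(\kappa^{1/2}-\kappa^{1/2-J\sigma})\le3b.\qedhere
\]
\end{proof}

Define $\Gamma$ by $\Gamma(e(h))=g(h)$. Then $\Gamma'(e)=\chi h^\tau=e\,h^{2\tau-1}$. In particular $\Gamma$ is increasing and convex, so
\begin{equation}\label{jensen}
g(h_i)+g(h_j)\le c\quad\Longrightarrow\quad\tfrac12(e_i+e_j)\le e(\kappa_2).
\end{equation}

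\begin{lemma}\label{l:pair}
If $h_i,h_j\ge1$ and $g(h_i)+g(h_j)\le c$, then $m_{ij}\le\Lambda(c)$. If $\tau\le1/2$, then moreover $m_{ij}\le1+\frac12(e_i+e_j)$ and $\Lambda(c)=1+e(\kappa_2)$.
\end{lemma}
\begin{proof}
Let $\tau\le1/2$. In \eqref{m} use $\cosh\tau d\le\cosh\sigma d$, $\sinh\tau d/\sinh\sigma d\le\tau/\sigma$ and $\exp(\sigma s)\cosh\sigma d=1+\frac\sigma2(e_i+e_j)$. This gives $m_{ij}\le1+\frac12(e_i+e_j)$, and \eqref{jensen} applies. The pair $(\kappa,1)$ shows that $\sqrt\kappa\le1+e(\kappa_2)$.

Let $1/2<\tau<1$, $h_i\ge h_j$ and $L=m_{ij}>1$. The expression \eqref{m} increases with $s$ and equals $\exp d$ at $s=d$. Hence the pairs $h_i\geq h_j\ge1$ with the value $L$ form the curve
\[
\exp(\sigma s(d))=\frac{L\sinh\sigma d+\sinh\tau d}{\sinh d},\qquad0\le d\le\log L .
\]
Let $b(d)=g(h_i)+g(h_j)$ along this curve. It suffices to show that $b$ attains its minimum at an endpoint. Indeed, $b(0)\le c$ means $L\le1+e(\kappa_2)$, and $b(\log L)\le c$ means $L\le\sqrt\kappa$.

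With $u_i=\chi_ih_i$ we have $b'=(u_i+u_j)s'+u_i-u_j$. The equation $m_{ij}=L$ can be written as
\[
\frac{u_i-u_j}{u_i+u_j}=\frac{L\sinh d}{L\cosh d-1}.
\]
Multiply $b'/(u_i+u_j)$ by the positive factor $4\sigma\sinh d\,(L\sinh\sigma d+\sinh\tau d)(L\cosh d-1)$ and expand, using $\sigma+\tau=1$. The result is
\begin{align*}
\Psi(d)={}&-2\big((1+\sigma)L^2+1+\tau\big)\sinh\sigma d-4(1+\sigma)L\sinh\tau d+4\tau L\sinh(1+\sigma)d\\
&+(L^2+2\sigma)\sinh(1+\tau)d-(\tau-\sigma)L^2\sinh(2+\sigma)d .
\end{align*}
This is a sum of ten exponentials whose coefficients, ordered by exponent, have five sign changes. By Descartes' rule for exponential sums \cite[Part V]{PS}, $\Psi$ has at most five real zeros, counted with multiplicity. It is odd and $\Psi'(0)=0$, so at least three lie at the origin and at most one is positive. Also $\Psi(d)\to-\infty$ as $d\to\infty$. Thus $b'$ cannot pass from negative to positive values, which proves the claim.
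\end{proof}

\begin{proposition}\label{p:lip}
For each $\tau>1/2$ there is a constant $c_0(\tau)$, independent of $n$, with the following property. Suppose that \textup{(a)} $n=2$, or \textup{(b)} $\tau\le1/2$, or \textup{(c)} $\tau>1/2$ and $c\ge c_0(\tau)$. Then there is an invariant norm such that $\nm{T_P(X)}\le\Lambda(c)\nm X$ for all $P$ and $X$.
\end{proposition}
\begin{proof}
Order the eigenvalues so that $e_1\ge e_2\ge\cdots$, and put $\lambda=\Lambda(c)-1$.

(a) We use the trace norm, so it suffices to take $X=uu^T$ with $\|u\|=1$. Put $t=u_1^2-u_2^2$ and $j=1+e_1w_2+e_2w_1$. Since $w_1\ge w_2$, \eqref{jensen} gives $j\le\Lambda(c)$. The trace of $T_P(X)$ is $1+(e_1w_2-e_2w_1)t$, and the gap between its eigenvalues is $(j^2t^2+m_{12}^2(1-t^2))^{1/2}$. Both have modulus at most $\Lambda(c)$. The trace norm of a symmetric $2\times2$ matrix is the larger of these two moduli.

For (b) and (c) put $k_{ij}=m_{ij}-1\ge0$ and $\Delta(X)=T_P(X)-X=k\circ(X-\mu I)$. By \eqref{mixed}, it suffices to find $\omega$, independent of $P$, such that
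\begin{equation}\label{two}
\|\Delta(Z)\|_F\le\omega\lambda\ \text{ if }\|Z\|=1,\qquad\nm{\Delta(Y)}_\omega\le\lambda\ \text{ if }\|Y\|_F=1 .
\end{equation}
Note that $\|Z-\mu I\|\le2$ in the first case and $|\mu|\le1$ in the second. Write $y_i=Y_{ii}$.

(b) Take $\omega=4$. Divide $k$, $\Delta$ and the $e_i$ by $\lambda=e(\kappa_2)$, so that $\lambda=1$. Put $q_i=(h_i/h_1)^\tau$, $u_i=e_i/e_1$ and $b=(\sum_{i\ge2}e_i^2)^{1/2}$. We have
\begin{equation}\label{facts}
\sum_ie_i^2q_i(y_i-\mu)=0,\qquad u_i\le q_i\le1,\qquad e_1+b\le2,\qquad e_1^2+b^2\le2\ \text{ if }e_1\le1 .
\end{equation}
The first relation defines $\mu$. The second holds because $h^\tau$ is a positive concave function of $e$ when $\tau\le\sigma$. For the others, note that $\Gamma(e)/e^2$ is nonincreasing, since $\Gamma'(e)/e$ is. Hence $\Gamma(\lambda b)\le\sum_{i\ge2}\Gamma(\lambda e_i)$, with $\lambda=e(\kappa_2)$, and convexity gives the third. If $e_1\le1$, then $\Gamma(\lambda e_i)\ge e_i^2c/2$ for all $i$, which gives the fourth.

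By Lemma \ref{l:pair}, $k_{ij}\le\frac12(e_i+e_j)$. Therefore $\|\Delta(Z)\|_F\le\|E(Z-\mu I)\|_F\le2\|E\|_F\le4$, which is the first part of \eqref{two}. Also $k_{ij}\le\min\{1,e_1\}$ for $i\ne j$. It remains to treat the diagonal entries $e_i(y_i-\mu)$ of $\Delta(Y)$.

\emph{Case $e_1\le1$.} Put $\beta_i=\min\{\frac14(1-e_1),\,e_i(1-q_i)\}$ and $z_i=e_i(1-q_i)-\beta_i$. Assign $-\mu\diag(\beta_i)$ to the spectral part of \eqref{mixed}, at a cost of at most $1-e_1$. The remaining diagonal is $a_i=e_i(y_i-\mu)+\mu\beta_i$, and it suffices to prove $\sum a_i^2\le e_1^2\sum y_i^2$.

We have $a_i+\mu e_iq_i=e_iy_i-\mu z_i$, and $\mu\sum e_iq_ia_i\ge0$ by \eqref{facts}. If $u_i=1$ then $z_i=0$. The Cauchy--Schwarz inequality now gives
\[
\sum_ia_i^2+\mu^2e_1^2\le\sum_i(e_iy_i-\mu z_i)^2\le e_1^2\sum_iy_i^2+\mu^2\sum_{u_i<1}\frac{z_i^2}{1-u_i^2}.
\]
With $t=1/e_1$, and using $z_i\le e_i(1-u_i)$,
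\[
\frac{z_i^2}{1-u_i^2}\le\frac{e_i^2}{1+u_i}\Big(1-u_i-\frac{t-1}{4u_i}\Big)_+\le\frac{e_i^2}{2t^2-1}.
\]
The last step amounts to $2(t^2-1)\le2t^2u_i+(2t^2-1)(t-1)/(4u_i)$. By the arithmetic--geometric mean inequality this follows from
\[
t^2(2t^2-1)-2(t-1)(t+1)^2=2(t^2-t/2-1)^2+t^2/2\ge0 .
\]
Since $b^2\le2-e_1^2=e_1^2(2t^2-1)$, we obtain $\sum z_i^2/(1-u_i^2)\le e_1^2$, as required.

\emph{Case $e_1=1+\epsilon>1$.} Now $e_i\le b\le1-\epsilon$ for $i\ge2$. We prove $\sum e_i^2(y_i-\mu)^2\le\sum y_i^2$, so that $\|\Delta(Y)\|_F\le1$. Put $R=e_1^2/(e_1^2-1)$, $a=-y_1/R$ and $\nu=\mu+a$. Then $e_1^2(y_1+a)^2=y_1^2-Ra^2$. By \eqref{facts} and Cauchy--Schwarz,
\begin{align*}
\sum_ie_i^2(y_i-\mu)^2&\le\sum_ie_i^2\big(y_i+a-\nu(1-q_i)\big)^2-\nu^2e_1^2\\
&\le\sum_iy_i^2-(Ra^2+e_1^2\nu^2)+\sum_{i\ge2}\frac{e_i^2}{1-e_i^2}\big(a-\nu(1-q_i)\big)^2,
\end{align*}
and
\[
\big(a-\nu(1-q_i)\big)^2\le(Ra^2+e_1^2\nu^2)\,\frac{e_1^2-1+(1-u_i)^2}{e_1^2}.
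\]
As $b\le1-\epsilon$, it is enough to check that
\[
(1-\epsilon)^2\big(e_1^2-1+(1-t/e_1)^2\big)\le e_1^2(1-t^2),\qquad0\le t\le1-\epsilon .
\]
The left side minus the right side is convex in $t$, and is nonpositive at $t=0$. At $t=1-\epsilon$ the inequality follows from $(1-\epsilon)^2(2+5\epsilon)\le(1+\epsilon)^2(2-\epsilon)$, which holds on $[0,1]$.

(c) We return to the unscaled quantities. For $\tau>1/2$ we have $2(1-h^{-1/2})\le\chi(h)\le\log h$ and $e(h)\le2(\sqrt h-1)$. Hence
\[
g(h)\ge2(\sqrt h-1)^2\ge e(h)^2/2,\qquad c\le\kappa\log\kappa,\qquad e(\kappa)\le\kappa^\sigma\log\kappa .
\]
So $\Lambda(c')-1\le\sqrt{c'}$ for all $c'$, and $\Lambda(c)=\sqrt\kappa$ for large $c$. Here and below, ``large'' depends only on $\tau$. Lemma \ref{l:pair} gives $k_{ij}^2\le g(h_i)+g(h_j)$ for all $i,j$, whence $\|\Delta(Z)\|_F^2\le2c\|Z-\mu I\|^2\le8c$. We therefore take $\omega=\sqrt{8c}/\lambda=O(\sqrt{\log\kappa})$.

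If $\|E\|_F\le\lambda/2$, then $\sum e_i^2(y_i-\mu)^2\le\lambda^2\sum y_i^2$, and $\|\Delta(Y)\|_F\le\lambda$ by Lemma \ref{l:pair}. Otherwise, for $i\ne j$ and large $c$,
\[
g(h_i)+g(h_j)\le c-\tfrac12\big(\|E\|_F^2-2e(\kappa)^2\big)\le c-\kappa/9 .
\]
Since $g'\le\log\kappa$ on $[1,\kappa]$, we have $g^{-1}(c-\kappa/9)\le\kappa-\kappa/(9\log\kappa)$. For large $c$, Lemma \ref{l:pair} and $k_{ii}\le e(\kappa)$ then give $k_{ij}\le\lambda-\sqrt\kappa/(18\log\kappa)$ for all $i,j$. As $\Delta(Y)=k\circ Y-\mu E$ and $\sigma<1/2$,
\[
\nm{\Delta(Y)}_\omega\le\lambda-\frac{\sqrt\kappa}{18\log\kappa}+\omega\,e(\kappa)\le\lambda
\]
for large $c$.
\end{proof}

\section{Characterization of the range of the tolerance}\label{s:range}
Our counterexamples rest on the following lemma, which turns a property of the linearization into the failure of global convergence.

\begin{lemma}\label{l:deg}
Let $(A,C)$ be observable. Let $\mathcal L\subseteq\Qc^n$ be the space of block diagonal matrices with a given block pattern, and suppose that $r$ preserves $\mathcal L\cap\Qc^n_+$. Let $f$ be $r_{\tau,c}$ or its second iterate. If $P\in\mathcal L$ is a fixed point with $\det(I-Df(P)|_{\mathcal L})<0$, then $f$ has another fixed point, and the filter does not converge.
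\end{lemma}
\begin{proof}
The mapping $Y\mapsto r(\kappa Y)$ is the Riccati mapping of a reachable and observable model, so it has a fixed point $P^\kappa>0$. Both $\bar P$ and $P^\kappa$ belong to $\mathcal L$. For small $t>0$, the compact convex set $\{Y\in\mathcal L:t\bar P\le Y\le P^\kappa/t\}$ contains $P$ in its relative interior. It is invariant, because $r(Y)\le r_{\tau,c}(Y)\le r(\kappa Y)$. If $P$ were the only fixed point, the Brouwer degree of $I-f$ on this set would be both $1$ and $-1$.
\end{proof}

We first describe the model by the contraction coefficient $\xi(r)$. By \cite[Theorem 5.3]{LL}, if $Q>0$ and $S>0$ then
\begin{equation}\label{LL}
\xi(r)\le\frac{s}{(1+\sqrt{1+s})^2}<1,\qquad s=\|Q^{-1/2}AS^{-1/2}\|^2 .
\end{equation}

\begin{theorem}\label{th:exact}
For $0<\xi<1$ let $\eta=(\tau+\sigma/\xi)^{1/\sigma}$, with $\eta=\exp(1/\xi-1)$ if $\tau=1$, and let
\[
c^*(\tau,\xi)=\min\{2g(\eta),\ g(\xi^{-2})\}.
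\]
For each $\tau>1/2$ there is $\xi_0(\tau)>0$, independent of $n$, such that the following hold.
\begin{enumerate}
\item[\textup{(i)}] Suppose that $\tau\le1/2$, or $n=2$, or $\tau>1/2$ and $\xi\le\xi_0(\tau)$. If $(A,B)$ is reachable, $\xi(r)\le\xi$ and $0<c<c^*(\tau,\xi)$, then the filter converges exponentially.
\item[\textup{(ii)}] For all $\tau\in[0,1]$, $n\ge2$ and $c>c^*(\tau,\xi)$, there is a reachable and observable model with $\xi(r)\le\xi$ for which $r_{\tau,c}$ has at least two fixed points.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $1+e(\eta)=1/\xi$, the number $c^*$ is the solution of $\xi\Lambda(c)=1$.

(i) Differentiating $r$ in the direction $\delta V=V$ shows that $\|K\|^2\le\xi$ in \eqref{K}. Where Proposition \ref{p:lip} applies, each step therefore contracts the normalized variation by the factor $\xi\Lambda(c)<1$ in a fixed norm, and Lemma \ref{l:conv} gives convergence. There remains the case $\tau>1/2$, $c<c_0(\tau)$, $\xi\le\xi_0(\tau)$. By Lemma \ref{l:spec}, $T_P$ then has norm at most $1+7\sqrt{\kappa(c_0)}$ for the spectral norm. So the same argument works with $\xi_0=1/(2+7\sqrt{\kappa(c_0)})$.

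(ii) Let $P>0$ be diagonal, $V=V(P)$ and $b=(1-\xi)/(1+\xi)$. Choose
\[
A=\sqrt{1-b^2}\,P^{1/2}V^{-1/2},\qquad Q=bP,\qquad S=bV^{-1}.
\]
Then $r(V)=P$ and $K=\sqrt\xi\,I$, and \eqref{LL} gives $\xi(r)\le\xi$. Thus $P$ is a fixed point with normalized derivative $\xi T_P$. If $\xi(1+e(\kappa_2))>1$, take $P$ as in (S) and let $\mathcal L$ consist of the diagonal matrices. Otherwise $\xi\sqrt\kappa>1$; take $P$ as in (R) and the block sizes $2,1,\dots,1$. In both cases the limit of $\xi T_P|_{\mathcal L}$ has one eigenvalue above $1$ and all others equal to $\xi$. Lemma \ref{l:deg} applies for small $\epsilon$.
\end{proof}

For $\tau\le1/2$ the minimum defining $c^*$ is always $2g(\eta)$, by Lemma \ref{l:pair}. For $\tau>1/2$ and small $\xi$ it is $g(\xi^{-2})$. Hence, in every dimension $n\ge2$, the exact threshold behaves as $\xi\to0$ like
\[
c^*(\tau,\xi)\sim\begin{cases}2\sigma^{\tau/\sigma}\,\xi^{-1/(1-\tau)},&0\le\tau\le1/2,\\ \xi^{-2}/(1-\tau),&1/2<\tau<1,\\2\xi^{-2}\log(1/\xi),&\tau=1.\end{cases}
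\]

We now drop the assumption $\xi(r)<1$. For a detectable model, define the \emph{memory} of the nominal Kalman filter by
\[
M=\|W\|_{\bar P},\qquad W=\sum_{j\ge1}\bar F^j\bar P(\bar F^j)^T .
\]
It is computed from one Riccati equation and one Lyapunov equation.

\begin{theorem}\label{th:memory}
Let $\tau\in[0,1]$, $c>0$, $\kappa=g^{-1}(c)$ and $\alpha=\max\{1-\tau,1/2\}$.
\begin{enumerate}
\item[\textup{(i)}] If $(A,B)$ is reachable, $(A,C)$ is detectable and $M(\kappa-1)\kappa^\alpha\le1/16$, then the filter converges exponentially.
\item[\textup{(ii)}] There is a reachable and observable model with $n=2$ and $M(\kappa-1)\kappa^\alpha\le26$ for which $r_{\tau,c}$ has at least two fixed points.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We trap the orbits in an order interval, and then contract in a translated cone.

\emph{Upper bound.} Put $\epsilon=(\kappa-1)M$, $a=(\kappa-1)/(1-\epsilon)$ and $P^+=\bar P+aW$. Then $\bar P\le P^+\le\bar P/(1-\epsilon)$, so $\kappa P^+-\bar P\le a(\bar P+W)$. As $\bar F(\bar P+W)\bar F^T=W$, this gives
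\begin{equation}\label{super}
\bar P+\bar F(\kappa P^+-\bar P)\bar F^T\le P^+ .
\end{equation}
By \eqref{tangent}, $P_{k+1}-P^+\le\kappa\bar F(P_k-P^+)\bar F^T$. The matrix $\sqrt\kappa\bar F$ is stable, because $\kappa\bar F(\bar P+W)\bar F^T=\kappa W<\bar P+W$. Together with $P_{k+1}\ge r(P_k)$, we obtain
\begin{equation}\label{trap}
\bar P-o(1)I\le P_k\le\bar P/(1-\epsilon)+o(1)I .
\end{equation}

\emph{The translation.} Let $U_0=\bar P(P^+)^{-1}\bar P$, so that $(1-\epsilon)\bar P\le U_0\le\bar P$. Insert the minimizer for $\bar P$ into \eqref{ls} with $V=U_0/\kappa$. By \eqref{super},
\[
r(U_0/\kappa)^{-1}\le\bar P^{-1}\big[\bar P+\bar F(\kappa P^+-\bar P)\bar F^T\big]\bar P^{-1}\le U_0^{-1}.
\]
The hypothesis $\epsilon\le\kappa^{-\alpha}/16$ implies $(1-\epsilon)^{-2}<1+\kappa^{-\alpha}/7$. Choose $0<t<t'<1$ and $\beta$ with
\[
t^{-1}(1-\epsilon)^{-2}<\beta<1+\kappa^{-\alpha}/7,
\]
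and put $U=tU_0$. Then $r(U/\kappa)\ge U$. By \eqref{trap}, every orbit eventually stays in the compact interval $\mathcal K=\{P:t'\bar P\le P\le\beta U\}$. For $P\in\mathcal K$, both $P$ and $r_{\tau,c}(P)$ are at least $t'\bar P>U$.

\emph{Contraction.} Let $P\in\mathcal K$, $V=V(P)$ and $\pm\delta P\le P-U$. Then $\|\delta P\|_P\le1-\beta^{-1}$, and Lemma \ref{l:spec} gives
\[
\pm\delta V\le P-U+7\kappa^\alpha(1-\kappa^{-1})(1-\beta^{-1})V .
\]
On the other hand,
\[
(V-U/\kappa)-(P-U)=V-P+(1-\kappa^{-1})U\ge(1-\kappa^{-1})V/\beta .
\]
Put $\zeta=(1-\kappa^{-1})(1-7\kappa^\alpha(\beta-1))/\beta\in(0,1)$. It follows that $\pm\delta V\le(1-\zeta)(V-U/\kappa)$. By \eqref{tangent},
\[
\pm\delta r_{\tau,c}\le(1-\zeta)\big(r(V)-r(U/\kappa)\big)\le(1-\zeta)\big(r_{\tau,c}(P)-U\big).
\]
Integrate along shortest paths in the order interval $\mathcal K-U$. On $\mathcal K$, the mapping $r_{\tau,c}$ contracts the distance $d_T(P-U,P'-U)$ by the factor $1-\zeta$. So all orbits converge exponentially to one point.

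(ii) Suppose first that $\tau\le1/2$ or $\kappa\le16$. Take $A=aI$, $Q=I$ and $S=\epsilon I$, with $a^2\kappa_2$ slightly larger than $1/(1+e(\kappa_2))$ and smaller than $1$. There is a fixed point $pI$, with $p$ bounded as $\epsilon\to0$. On diagonal matrices the eigenvalues of the derivative there tend to $a^2\kappa_2<1$ and $a^2\kappa_2(1+e(\kappa_2))>1$. So Lemma \ref{l:deg} applies for small $\epsilon$. Convexity of $g$ gives $\kappa_2\ge(\kappa+1)/2$, whence
\[
\kappa_2(1+e(\kappa_2))-1\ge(\kappa_2-1)\kappa_2^\sigma\ge(\kappa-1)\kappa^\sigma/4 .
\]
Since $M\le a^2/(1-a^2)$, we can arrange that $M(\kappa-1)\kappa^\sigma\le5$. This suffices, because $\kappa^\alpha\le4\kappa^\sigma$ in the present case.

Now let $\tau>1/2$ and $\kappa>16$. Take $P=\diag(1,\epsilon)$, $V=V(P)$, $a^2=9/(4\sqrt\kappa)$, $u=[1\ \ 1]^T$, $DD^T=1$ and
\[
A=aP^{1/2}u\,[1\ \ 0]V^{-1/2},\qquad C=[1\ \ {-1}]V^{-1/2},\qquad Q=P^{1/2}\big(I-\tfrac23a^2uu^T\big)P^{1/2}.
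\]
Then $Q\ge P/4$, and the model is observable because $h_1\ne h_2$. Direct computation gives $r(V)=P$ and $K=au\,[\frac23\ \ \frac13]$. So the derivative \eqref{K} has rank one. By (R), its nonzero eigenvalue tends to $a^2(5+4\sqrt\kappa)/9>1$, and Lemma \ref{l:deg} applies with $\mathcal L=\Qc^2$. Finally $P/4\le\bar P\le P$, so
\[
\bar F\bar P\bar F^T\le APA^T\le\rho\bar P,\qquad\rho=8a^2/h_1\to18\kappa^{-3/2}<9/32 .
\]
Thus $M\le\rho/(1-\rho)<26\kappa^{-3/2}$ for small $\epsilon$.
\end{proof}

Let $\kappa_-$ and $\kappa_+$ solve $M(\kappa-1)\kappa^\alpha=1/16$ and $M(\kappa-1)\kappa^\alpha=26$. The worst-case threshold over models of memory at most $M$ lies between $g(\kappa_-)$ and $g(\kappa_+)$. We have $\kappa_+-1\le416(\kappa_--1)$, and $g(h)/(h-1)^2$ is nonincreasing. So the ratio of the two bounds is at most $416^2$, whatever $M$, $n$ and $\tau$ are. Solving for $\kappa_\pm$ gives the orders listed in the introduction.

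\section{The bound $c_{MAX}$}\label{s:max}
Let the model be observable and $N\ge n$. The constant $\phi_N>0$ of \cite[Proposition 3.1]{Z2} is any number for which the quadratic form
\begin{equation}\label{form}
\mathcal F=\sum_{j=0}^{N-1}\big(\|v_j\|^2+x_j^T(S-\phi_NI)x_j\big),\qquad x_{j+1}=Ax_j+Bv_j,
\end{equation}
is positive definite in $(x_0,v_0,\dots,v_{N-1})$. Indeed, the conditions $\phi_N<\tilde\phi_N$ and $\Omega_{\phi_NI}>0$ of that paper express positivity of the $v$-block and of its Schur complement. Let $\bar P_q=r^q(Q)$, which increases to $\bar P$, and let $l$ be its least eigenvalue. The bound of \cite[Theorem 4.1]{Z2} is
\begin{equation}\label{cmax}
c_{MAX}=\gamma_\tau(\bar P_q,\bar\theta),\qquad\bar\theta=\frac{1-(1-l\phi_N)^\sigma}{\sigma l}\ \ge\ \phi_N .
\end{equation}
The next lemma controls the variation that is omitted in its proof.

\begin{lemma}\label{l:phi}
Let $\Phi=P^{-1}-V(P)^{-1}$ and $\theta=\theta(P)$. If $\|\delta P\|_P\le1$, then $\pm\delta\Phi\le2\theta I-\Phi$.
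\end{lemma}
\begin{proof}
By continuity we may take $\tau<1$. Put $\ell=1/\sigma$, $y_i=h_i^{-\sigma}=1-\sigma\theta p_i$, $Y=\diag(y_i)$ and $f_\ell(y)=(1-y^\ell)/(1-y)$. Note that $0\le f_\ell\le\ell$ on $(0,1)$. Then $\Phi=\theta f_\ell(Y)/\ell$ and, as in Lemma \ref{l:der},
\[
-\delta\Phi/\theta=\ell^{-1}(I-Y)^{1/2}\big(f_\ell^{[1]}\circ X\big)(I-Y)^{1/2}+\mu Y^{\ell-1},
\]
where $f_\ell^{[1]}$ is evaluated at the pairs $(y_i,y_j)$. Since $|\mu|\le1$, it suffices to prove, for all real $\ell\ge1$, that
\begin{equation}\label{dom}
\pm f_\ell^{[1]}\circ X\le b_\ell(Y),\qquad b_\ell(y)=\frac{2\ell-f_\ell(y)-\ell y^{\ell-1}}{1-y}.
\end{equation}
For $1\le\ell\le2$ the function $y^\ell$ is operator convex. So $f_\ell$ is operator monotone and $f_\ell^{[1]}$ is positive semidefinite \cite[Section V.3]{B1}. Hence $\pm f_\ell^{[1]}\circ X\le f_\ell'(Y)$. Moreover $f_\ell'\le b_\ell$, because $(1-y)f_\ell'=f_\ell-\ell y^{\ell-1}$.

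For $\ell>2$ assume \eqref{dom} for $\ell-1$, and put $H=f_{\ell-1}^{[1]}\circ X$. From $f_\ell=1+yf_{\ell-1}$ we get
\[
f_\ell^{[1]}\circ X=\tfrac12\big(f_{\ell-1}(Y)X+Xf_{\ell-1}(Y)\big)+\tfrac14\big((I+Y)H(I+Y)-(I-Y)H(I-Y)\big).
\]
Thus $\pm f_\ell^{[1]}\circ X\le(\ell-1)I+\frac12(I+Y^2)b_{\ell-1}(Y)$. This is at most $b_\ell(Y)$, since $b_\ell-yb_{\ell-1}=2(\ell-1)+f_{\ell-1}$ and $\frac12(1-y)^2b_{\ell-1}\le\ell-1$.
\end{proof}

\begin{theorem}\label{th:half}
Let $\tau\in[0,1]$.
\begin{enumerate}
\item[\textup{(i)}] For every reachable and observable model, the filter converges exponentially if $0<c<\gamma_\tau(\bar P,\phi_N/2)$.
\item[\textup{(ii)}] For every $\vartheta\in(1/2,1]$ there are such a model, an admissible $\phi_N$ and a tolerance $c<\gamma_\tau(\bar P,\vartheta\phi_N)<\infty$ for which the filter does not converge. The same holds with $c<c_{MAX}<\infty$.
\end{enumerate}
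\end{theorem}
\begin{proof}
(i) Choose $q\ge n$ with $c\le\gamma_\tau(\bar P_q,\phi_N/2)$. For $k>q$ we have $P_k\ge\bar P_q>0$. As in \cite{Z2}, the monotonicity of $\gamma_\tau$ then gives $\theta(P_k)\le\phi_N/2$.

Fix such a $k$ and a vector $z$. Starting from $x_{k+N}=z$, generate $x_j$ and $v_j$ backwards as the minimizers in \eqref{ls}. With $\Phi_j=P_j^{-1}-V_j^{-1}$ and sums over $k\le j<k+N$, relation \eqref{ls} and its first variation give
\begin{align*}
z^TP_{k+N}^{-1}z&=x_k^TP_k^{-1}x_k+\sum\big(\|v_j\|^2+x_j^T(S-\Phi_j)x_j\big),\\
z^T\delta(P_{k+N}^{-1})z&=x_k^T\delta(P_k^{-1})x_k-\sum x_j^T\delta\Phi_jx_j .
\end{align*}
Let $u=\max_{k\le j<k+N}\|\delta P_j\|_{P_j}$. By Lemma \ref{l:phi},
\[
|z^T\delta(P_{k+N}^{-1})z|\le u\Big(x_k^TP_k^{-1}x_k+\sum x_j^T(\phi_NI-\Phi_j)x_j\Big)=u\big(z^TP_{k+N}^{-1}z-\mathcal F\big).
\]
The form $\mathcal F$ is positive definite and $z$ is a linear function of its arguments. Hence $\mathcal F\ge\zeta z^T\bar P_q^{-1}z\ge\zeta z^TP_{k+N}^{-1}z$, with $\zeta\in(0,1)$ independent of $k$ and of the orbit. So $\|\delta P_{k+N}\|_{P_{k+N}}\le(1-\zeta)u$, and Lemma \ref{l:conv} applies.

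(ii) We use a delay line of length $2d$ and one isolated state, so $n=2d+1$. Fix $1/\vartheta<\phi_N<s<2$, with $\vartheta=1$ for the claim on $c_{MAX}$. Take $S=sI$, which makes \eqref{form} positive definite. Let
\[
P=\diag(p_i)=\diag(t,\epsilon,t,\epsilon,\dots,t,y,z),\qquad\sigma\|P\|<1,\qquad c=\gamma_\tau(P,1),
\]
so that $\theta(P)=1$. Take $Q=\diag(t,0,\dots,0,z)$. The only nonzero entries of $A$ are $A_{i+1,i}$, $i<2d$, with $A_{i+1,i}^2=p_{i+1}(s+1/(p_ih_i))$. The model is reachable and observable, $r$ preserves diagonal matrices, and $P$ is a fixed point of $r_{\tau,c}$.

\emph{Instability.} The normalized derivative $J$ on diagonal matrices sends $X$ to $X'$, where $X'_{11}=X'_{nn}=0$ and
\[
X'_{i+1,i+1}=a_iX_{ii}-b_i\mu,\qquad a_i=\frac{1+e_i}{1+sp_ih_i},\qquad b_i=\frac{e_i}{1+sp_ih_i}\qquad(i<2d).
\]
It depends on $y$ and $z$ only through $w$. If $w$ is replaced by the unit vector at position $2d$, then
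\[
\det(I\mp J)=1+\sum_{i<2d}(\pm1)^ib_i\prod_{i<j<2d}a_j\ \longrightarrow\ 1\pm b_1\sum_{j=0}^{d-1}a_1^j\qquad(\epsilon\to0).
\]
Here $a_1<1$ and $b_1/(1-a_1)=1/(sh_1^\tau-1)$, which exceeds $1$ for small $t$. Choose $t<1/2$ small, then $d\ge2$ large, then $\epsilon$ small. Then $\det(I-J^2)<0$ whenever $w_{2d}$ is close enough to $1$. In that case Lemma \ref{l:deg}, applied to the second iterate, excludes convergence.

\emph{The nominal filter.} We have $\bar P_q=\bar P=\diag(\bar p_i)\le P$ for $q\ge n$, and $\bar p_n=z$. The ratios $\rho_i=p_i/\bar p_i$ satisfy $\rho_1=1$ and $\rho_{i+1}=(sp_i+\rho_i)/(sp_i+1/h_i)$ for $i<2d$. Letting $\epsilon\to0$ and then $d\to\infty$ gives $\rho_{2d}\to st/(st+1/h_1-1)$, and this tends to $s/(s-1)>2$ as $t\to0$. So the choices above can also ensure $\bar p_{2d}<y/2$.

Let $\bar\theta$ be either $\vartheta\phi_N$ or the value in \eqref{cmax}, and restrict to $y,z\ge1/2$. For small $\epsilon$, the least eigenvalue of $\bar P$ is at most $\epsilon$ and is independent of $y$ and $z$. Hence $\bar\theta\in(1,2)$ is independent of $y$ and $z$ as well.

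\emph{Choice of $y$ and $z$.} Let $\tau<1$. As $y\uparrow1/\sigma$, we have $w_{2d}\to1$ uniformly for $1/2\le z<1/(\sigma\bar\theta)$. Fix a suitable $y$ and let $z\uparrow1/(\sigma\bar\theta)$. Then $c$ stays bounded, while $\gamma_\tau(\bar P,\bar\theta)$ is finite and tends to infinity.

For $\tau=1$ take $y=\theta'z$ with $1<\theta'<\bar\theta$, and let $z\to\infty$. Again $w_{2d}\to1$. Moreover $c=O(z\exp(\theta'z))$, whereas $\gamma_1(\bar P,\bar\theta)\ge g(\exp(\bar\theta z))$. In both cases $c<\gamma_\tau(\bar P,\bar\theta)<\infty$ eventually.
\end{proof}

\section{Examples}\label{s:ex}
Let $n=2$, $A=\sqrt{0.08}\,O$ with $O$ orthogonal, $Q=I$ and $S=0.01I$. By \eqref{LL}, $\xi(r)\le1/2$. Theorem \ref{th:exact} gives convergence for
\[
c<2-2\log2\approx0.61\quad(\tau=0),\qquad c<1\quad(\tau=\tfrac12),\qquad c<2\quad(\tau=1).
\]
Setting $v=0$ in \eqref{form} shows that $\phi_N<0.01$, and $\bar P_q=lI$ with $l\le1/0.92$. Hence, for all $\tau$, $N$ and $q$,
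\[
c_{MAX}=2g\big((1-l\phi_N)^{-1}\big)<1.3\cdot10^{-4}.
\]
If instead $S=sI$ and $s\to0$, then $c_{MAX}\to0$. The range of Theorem \ref{th:memory} stays bounded away from zero, because $M\le0.08/0.92$.

For the model in \cite[Section 5]{Z2}, the values of $\bar P_q$ and $\phi_N$ reported there and Theorem \ref{th:half} give convergence up to $c\approx0.02$. We neither confirm nor refute the larger values, between $0.086$ and $0.122$, claimed for that particular model.

\section{Conclusions}\label{s:end}
Up to an absolute factor, we have determined the worst-case range of tolerances in terms of the memory of the nominal filter, for every $\tau$ and all reachable and detectable models. In terms of the contraction coefficient we have found the exact threshold when $\tau\le1/2$, or $n=2$, or $\xi\le\xi_0(\tau)$. For fast nominal filters, increasing $\tau$ improves the exponent of the admissible tolerance until $\tau=1/2$. Beyond that value, rotations of the dominant eigenvector prevent any further gain in the exponent. Whether $c^*(\tau,\xi)$ is also exact for $\tau>1/2$, $n\ge3$ and $\xi>\xi_0(\tau)$ remains open.

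\end{document}
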